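# THE NUMBER OF FORWARD AND BACKWARD STEPS NEEDED FOR φ-EXPANSIVE ACCRETIVE INCLUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sahu, Ansari and Yao [*Taiwanese J. Math.*, 19 (2015), 481-503] proved that their prox-Tikhonov-like forward-backward method converges in an arbitrary Banach space when the residual of the forward-backward operator is $\phi$-expansive. We study how fast any splitting method, deterministic or randomized, can be under their hypotheses. Put $m(t)=\min\{1,\sup_{0<\tau\le t}\phi(\tau)/\tau\}$ and $I_\theta(\varepsilon)=\int_\varepsilon^R t^{-1}m(t)^{-\theta}\,dt$. A restarted form of their method reduces the error from $R$ to $\varepsilon$ in $O(I_1(\varepsilon/4))$ steps. If $\phi(t)\le t/128$, then every infinite-dimensional Banach space has a subspace, depending on $\varepsilon$, on which every method needs $\Omega(I_1(2^{12}\varepsilon))$ forward steps. For the same $\phi$ and for problems posed on a whole infinite-dimensional Hilbert space, the optimal number of backward steps is governed by $I_{1/2}$ instead. This saving is lost under renormings of $\ell_2$ of arbitrarily small distortion, provided that $\sup_t\phi(t)/t$ is small in terms of the distortion.

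2020 *Mathematics Subject Classification*: 47J25, 47H06, 65J15, 68Q17.

*Key words and phrases*: Accretive operator, Forward-backward method, $\phi$-expansive mapping, Lower complexity bound, Weakly contractive mapping.

## 1. INTRODUCTION

Let $C$ be a nonempty closed convex subset of a real Banach space $X$. Let $A\subseteq X\times X$ be an accretive operator with $\overline{D(A)}\subseteq C\subseteq\bigcap_{c>0}R(I+cA)$, and write $J_c^A=(I+cA)^{-1}$. Given $B:C\to X$, consider the problem

$$\text{find } x\in C \text{ such that } 0\in Ax+Bx. \tag{$\mathscr P$}$$

Following Sahu, Ansari and Yao [18], we say that $B$ has the *property* $(\mathscr N)$ on $(0,\gamma)$ if $I-\xi B$ is a nonexpansive self-mapping of $C$ for $0<\xi<\gamma$. For $r\in(0,\gamma)$, the solutions of $(\mathscr P)$ are then the fixed points of the nonexpansive mapping $S=J_r^A(I-rB)$. Suppose that a solution exists and that $I-S$ is *$\phi$-expansive*, that is,

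$$\|(x-Sx)-(y-Sy)\|\ge\phi(\|x-y\|)\quad\text{for all }x,y\in C. \tag{1.1}$$

Building on García-Falset and Muñiz-Pérez [8], it is shown in [18, Theorem 4.2] that

$$x_{n+1}=S((1-\alpha_n)x_n+\alpha_nu) \tag{1.2}$$

converges strongly to the unique solution, under conditions on $\{\alpha_n\}$ which include $\sum\alpha_n=\infty$. That theorem makes no geometric assumption on $X$ and gives no rate. We ask what the best possible rate is, and whether it depends on $X$.

For nonexpansive mappings and for contractions, the corresponding questions have been studied in depth. Sabach and Shtern [17] obtained residuals of order $1/n$ in normed spaces. Sharp estimates and lower bounds are given in [3, 4, 11, 16], and [6] contains adaptive methods and further references. Rates under Hölder-type conditions were proved by Park and Ryu [16], by restarting, and by Barros, Guigues, Behling and Santos [2]. The lower bounds in [16] concern the nonexpansive and contractive classes only. Alber and Guerre-Delabriere [1] estimated the number of Picard steps by $\int dt/\phi(t)$ for *weakly contractive* mappings,

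$$\|Sx-Sy\|\le\|x-y\|-\phi(\|x-y\|), \tag{1.3}$$

which form a subclass of (1.1). For convex minimization with power growth, optimal methods go back to Nemirovski and Nesterov [14]. We know of no matching lower bound for (1.1) or (1.3) with a general $\phi$.

The purpose of this paper is to give such bounds. As in work on gradient sliding [12], we count the calls to the two operators separately. A *forward step* evaluates $B$, and a *backward step* evaluates $J_c^A$ with an arbitrary $c>0$. Let $R$ bound the initial error, and put

$$m(t)=\min\Big\{1,\sup_{0<\tau\le t}\frac{\phi(\tau)}{\tau}\Big\},\qquad I_\theta(\varepsilon)=\int_\varepsilon^R\frac{dt}{t\,m(t)^\theta}. \tag{1.4}$$

The following statements hold up to absolute constant factors in the number of steps and in the accuracy $\varepsilon$. The lower bounds assume $\phi(t)\le t/128$ and apply to all randomized methods.

(a) In every infinite-dimensional Banach space, the optimal number of forward steps, in the worst case over $C$, is $I_1(\varepsilon)$. It is attained by restarting (1.2), with no knowledge of $\phi$ or $R$.

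(b) In every such space, the optimal number of backward steps, in the worst case over $C$, lies between $I_{1/2}(\varepsilon)$ and $I_1(\varepsilon)$. It equals $I_{1/2}(\varepsilon)$ if $C=X$ is an infinite-dimensional Hilbert space.

(c) For $0<\omega\le1/2$, there is a space $X$ that is $(1-\omega)^{-1/2}$-isomorphic to $\ell_2$ and in which $\omega I_1(\varepsilon)$ backward steps are needed for $C=X$, whenever $\phi(t)\le\omega t/128$.

Thus no geometric assumption improves the order of the number of forward steps in [18, Theorem 4.2], while an arbitrarily small change of the norm can change the order of the number of backward steps.

Section 2 fixes the model and shows that (1.1) implies an error bound in terms of $m$. Section 3 contains the algorithms and Section 4 the lower bounds. In Section 5, we apply the results to power moduli, weakly contractive mappings and convex minimization.

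## 2. PRELIMINARIES AND NOTATIONS

Throughout, $R>0$ and $\phi:[0,\infty)\to[0,\infty)$ are fixed, with $\phi(0)=0$ and $\phi(t)>0$ for $t>0$. No continuity or monotonicity of $\phi$ is needed. The function $m$ in (1.4) is positive and nondecreasing. We write $|\cdot|_q$ for $\ell_q$-norms and $a_+=\max\{a,0\}$.

### 2.1. Admissible problems and splitting methods

After a translation and multiplication of $A$ and $B$ by $r$, we may assume that the starting point is $0\in C$ and that $r=1$. Thus

$$S=J_1^A(I-B),\qquad F=I-S.$$

The pair $(A,B)$ is called *admissible on $C$* if $A$ is as in Section 1, $B$ has the property $(\mathscr N)$ on $(0,\gamma)$ for some $\gamma>1$, (1.1) holds, and $S$ has a fixed point $x^*$ with $\|x^*\|\le R$. The remaining hypothesis of [18, Theorem 4.2], a Leray-Schauder condition, then holds on every sphere centered at $x^*$.

A *method* knows $X,C,\phi,R$ and $\varepsilon$. It makes finitely many forward and backward steps at points of $C$ and returns a point of $C$. Each of its decisions may depend arbitrarily on the earlier answers and on a random seed. It is *$\varepsilon$-accurate* if, for every admissible pair, its output is within $\varepsilon$ of $x^*$ with probability at least $1/2$.

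We denote by $N_f(C,\varepsilon)$ the least $n$ such that some $\varepsilon$-accurate method never makes more than $n$ forward steps, backward steps being free. The number $N_b(C,\varepsilon)$ is defined in the same way with the roles reversed.

### 2.2. An error bound

Inequality (1.1) directly gives $\|Fx\|\ge\phi(\|x-x^*\|)$. The next lemma shows that expansiveness at a single distance forces linear growth at larger distances. This is why $m$, and not $\phi$ itself, determines the complexity.

**Lemma 2.1.** *Let $(A,B)$ be admissible on $C$, let $x\in C$ and let $d=\|x-x^*\|>0$. Then*

$$\|Fx\|\ge\frac{d\,m(d/2)}{16}.$$

*Proof.* Put $\lambda=d/(2\|Fx\|)$. For $w\in C$, let $Jw\in C$ be the fixed point of the contraction $z\mapsto(w+\lambda Sz)/(1+\lambda)$. Then $J$ is nonexpansive, $Jx^*=x^*$, and $\|Jx-x\|\le\lambda\|Fx\|=d/2$. Moreover, $FJ=(I-J)/\lambda$ is $(2/\lambda)$-Lipschitzian. The path

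$$p(s)=J\big(x^*+s(x-x^*)/d\big),\qquad 0\le s\le d,$$

is $1$-Lipschitzian, and its endpoints are at least $d/2$ apart.

Fix $0<\tau\le d/2$. Let $s_0=0$, and let $s_{j+1}$ be the first $s>s_j$ with $\|p(s)-p(s_j)\|=\tau$, as long as one exists. If $s_n$ is the last of these numbers, then $(n+1)\tau>d/2$. Hence $n\ge1$ and $n\ge d/(4\tau)$. By (1.1),

$$n\phi(\tau)\le\sum_{j<n}\|Fp(s_{j+1})-Fp(s_j)\|\le\frac{2d}{\lambda}=4\|Fx\|.$$

Therefore $\|Fx\|\ge d\phi(\tau)/(16\tau)$. Take the supremum over $\tau$. ∎

### 2.3. Two auxiliary results

**Lemma 2.2.** (Dvoretzky [7]). *Let $X$ be an infinite-dimensional Banach space and $\delta>0$. Every finite-dimensional Euclidean space can be identified with a subspace of $X$ on which $\|x\|\le|x|_2\le(1+\delta)\|x\|$.*

**Lemma 2.3.** *Assume $\phi(t)\le t$ for all $t$. Let $C$ be a closed subspace of $X$, $V:C\to C$ a nonexpansive mapping and $G:C\to C$ a contraction. Put $A=\Lambda(I-V)$ with $\Lambda\ge0$, and $B=I-G$. Suppose that $S=J_1^AG$ satisfies*

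$$\|Sx-Sy\|\le\big(1-m(\|x-y\|)\big)\|x-y\|\qquad(x\ne y) \tag{2.1}$$

*and that its fixed point has norm at most $R$. Then $(A,B)$ is admissible on $C$, and (1.3) holds.*

*Proof.* The operator $A$ is accretive, and $R(I+cA)=C$ by the contraction principle. If $\kappa<1$ is the Lipschitz constant of $G$, then $I-\xi B=(1-\xi)I+\xi G$ is nonexpansive for $0<\xi\le2/(1+\kappa)$. Since $\phi(t)\le t\,m(t)$, (2.1) implies (1.3), and hence (1.1). ∎

## 3. ALGORITHMS

### 3.1. General Banach spaces

We run (1.2) in stages. A stage with anchor $u$ computes

$$z_0=u,\qquad z_k=\alpha_ku+(1-\alpha_k)Sz_{k-1},\qquad\alpha_k=\frac2{k+2}. \tag{3.1}$$

It ends at the first $k\ge1$ with $\|Fz_k\|\le\|Fu\|/2$, and this $z_k$ becomes the next anchor. The first anchor is $0$. Let $y_0=0,y_1,y_2,\dots$ be the points generated. Computing $y_n$ takes $n$ forward and $n$ backward steps.

Restarting Halpern's iteration is a known device [5, 16], and Step 1 below is the argument of [17].

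**Theorem 3.1.** *Let $X$ be a Banach space, $(A,B)$ admissible on $C$ and $0<\varepsilon<R$. Then $\|y_n-x^*\|\le\varepsilon$ for all $n\ge\lfloor1500\,I_1(\varepsilon/4)\rfloor$. In particular, $N_f(C,\varepsilon)$ and $N_b(C,\varepsilon)$ are at most $1500\,I_1(\varepsilon/4)$.*

*Proof.* We proceed in two steps.

**Step 1.** *A stage with $d=\|u-x^*\|>0$ has length at most $16d/\|Fu\|$.*

By induction, $\|z_k-x^*\|\le d$, so that $\|Sz_k-u\|\le2d$. Put $\Delta_k=\|z_{k+1}-z_k\|$. Then $\Delta_0\le2d/3$. For $k\ge1$, the identity

$$z_{k+1}-z_k=(1-\alpha_k)(Sz_k-Sz_{k-1})+(\alpha_k-\alpha_{k+1})(Sz_k-u)$$

gives

$$\Delta_k\le\frac{k}{k+2}\Delta_{k-1}+\frac{4d}{(k+2)(k+3)}.$$

Hence $\Delta_k\le4d/(k+3)$, and $\|Fz_k\|\le\Delta_k+2d\alpha_{k+1}\le8d/(k+3)$. The stopping test therefore holds at $k=\lfloor16d/\|Fu\|\rfloor$, which is positive because $\|Fu\|\le2d$.

**Step 2.** *The stages with $d>\varepsilon$ have total length at most $1500\,I_1(\varepsilon/4)$.*

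Let $s=2^l\varepsilon<R$ with $l\ge0$, and consider the stages with $s<d\le2s$. By Lemma 2.1, their anchors satisfy $\|Fu\|\ge s\,m(s/2)/16$. Since $\|Fu\|$ is at least halved in each stage, their total length is at most

$$32s\cdot\frac{2\cdot16}{s\,m(s/2)}\le\frac{1024}{\ln2}\int_{s/4}^{s/2}\frac{dt}{t\,m(t)}.$$

Summing over $l$ proves the claim. Once an anchor is within $\varepsilon$ of $x^*$, so are all later points. ∎

### 3.2. Fewer backward steps in Hilbert spaces

In a Hilbert space, the Tikhonov subproblem can be solved by the Peaceman-Rachford iteration [13]. The contraction estimate in Step 1 below is of a known type, see [9]. Carrying an estimate of $Bx^*$ from one subproblem to the next avoids a logarithmic loss.

**Theorem 3.2.** *Let $X$ be a Hilbert space and $0<\varepsilon<R$. Then*

$$N_b(X,\varepsilon)\le600\,I_{1/2}(\varepsilon/16),$$

*and a deterministic method satisfies this bound.*

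*Proof.* Here $A$ is maximal monotone. Since $I-B$ is nonexpansive,

$$\langle Bx-By,x-y\rangle\ge\tfrac12\|Bx-By\|^2. \tag{3.2}$$

The method keeps $u,b\in X$, a number $\rho>0$ and an integer $c\ge1$ such that

$$\|u-x^*\|\le\rho,\qquad c\|b-Bx^*\|\le4\rho. \tag{3.3}$$

Initially $u=0$, $b=B0$, $\rho=R$ and $c=1$.

Put $B'x=Bx+c^{-2}(x-u)$, and let $z$ be the zero of $A+B'$. The monotonicity of $A$ and (3.2) give $2\langle u-z,z-x^*\rangle\ge c^2\|Bz-Bx^*\|^2$. Hence

$$\|u-z\|^2+\|z-x^*\|^2+c^2\|Bz-Bx^*\|^2\le\rho^2. \tag{3.4}$$

**Step 1.** *With $12c$ backward steps one can find $x$ such that $\|x-z\|\le\rho/4$ and $c\|Bx-Bx^*\|\le2\rho$.*

Let $h,k,k'$ be corresponding increments of $I,B,B'$. By (3.2), we have $\langle h,k'\rangle\ge\|k\|^2/2+\|h\|^2/c^2$. Thus

$$\|h+ck'\|^2\le(2\|h\|+c\|k\|)^2\le6c^2\langle h,k'\rangle,$$

and

$$\|h-ck'\|^2=\|h+ck'\|^2-4c\langle h,k'\rangle\le\Big(1-\frac2{3c}\Big)\|h+ck'\|^2.$$

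Therefore $(2J_c^A-I)(2J_c^{B'}-I)$ has Lipschitz constant at most $e^{-1/(3c)}$. Its fixed point is $w^*=z+cB'z$. By (3.3) and (3.4), the point $u+cb$ is within $7\rho$ of $w^*$. After $12c$ iterations from this point, we obtain $w$ with $\|w-w^*\|\le7e^{-4}\rho<\rho/7$. By the monotonicity of $B'$, the point $x=J_c^{B'}w$ satisfies

$$\|x-z\|\le\rho/7,\qquad c\|Bx-Bz\|\le2\rho/7.$$

Each value $J_c^{B'}w$ is the fixed point of the contraction

$$x\mapsto\frac{w+u/c+c(I-B)x}{1+c+1/c}.$$

It can therefore be computed to any prescribed accuracy by finitely many forward steps. All the mappings involved have known Lipschitz constants, so the accuracy can be chosen to ensure $\|x-z\|\le\rho/4$ and $c\|Bx-Bz\|\le\rho$. The claim follows from (3.4).

**Step 2.** *If $c^2m(\rho/8)\ge64$, then $\|x-x^*\|\le\rho/2$.*

Since $z=J_1^A(z-Bz+c^{-2}(u-z))$, we have $\|Fz\|\le\rho/c^2$. If $\|z-x^*\|>\rho/4$, then Lemma 2.1 gives $\|Fz\|>\rho\,m(\rho/8)/64\ge\rho/c^2$, a contradiction.

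**Step 3.** *The method and its cost.*

While $\rho>\varepsilon$, compute $x$ as in Step 1 and replace $b$ by $Bx$. If $c^2m(\rho/8)\ge64$, replace $(u,\rho)$ by $(x,\rho/2)$. Otherwise double $c$. In both cases (3.3) is preserved. At the end, return $u$.

The values of $c$ used with a given $\rho$ are distinct powers of $2$ smaller than $16\,m(\rho/8)^{-1/2}$. The number of backward steps made with this $\rho$ is therefore at most

$$\frac{384}{m(\rho/8)^{1/2}}\le\frac{384}{\ln2}\int_{\rho/16}^{\rho/8}\frac{dt}{t\,m(t)^{1/2}}.$$

Sum over $\rho=2^{-l}R>\varepsilon$. ∎

## 4. LOWER BOUNDS

In this section we assume

$$\phi(t)\le t/128\ \text{ for all }t,\qquad0<\varepsilon\le2^{-12}R. \tag{4.1}$$

The examples are chains in which each call reveals one link, an idea that goes back to Nemirovski and Yudin [15]. Thresholds that defeat randomized methods, and the division of a chain between two proximal oracles, appear in [19]. Dvoretzky's theorem is used to transfer lower bounds in [10]. Our chain runs through all scales between $R$ and $\varepsilon$. It is arranged so that the costs of the scales add up, while (1.3) holds for every pair of points.

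### 4.1. A chain with many scales

Fix $\theta\in\{1,1/2\}$ and $q\in\{1,2\}$. Put $t_k=4^{-k}R$, and let $K$ be the largest integer with $t_K\ge64\varepsilon$. Then $K\ge3$ and $t_{K-2}<2^{12}\varepsilon$. For $1\le k\le K$, set

$$\mu_k=8m(t_{k-1})\le\frac1{16},\qquad L_k=\Big\lfloor\frac1{4\mu_k^\theta}\Big\rfloor\ge\frac1{8\mu_k^\theta}.$$

The numbers $\mu_k$ are nonincreasing and the numbers $L_k$ are nondecreasing. Let $N=L_1+\dots+L_K$ and $n=N-L_K$. Then

$$n\ge\frac1{64}\sum_{k=0}^{K-2}\frac1{m(t_k)^\theta}\ge\frac{I_\theta(t_{K-2})}{64\ln4}\ge\frac{I_\theta(2^{12}\varepsilon)}{100}. \tag{4.2}$$

Divide $\{1,\dots,N\}$ into consecutive blocks of lengths $L_1,\dots,L_K$. If $i$ is the $(l+1)$st index of block $k$, put

$$\nu_i=\mu_k,\qquad a_i=\frac{t_k}{8}L_k^{-1/q}(1-\mu_k^\theta)^{2l}.$$

We have $(1-\mu_k^\theta)^{2L_k}\ge1/2$. It follows that the $\ell_q$-norm of $(a_i)$ on block $k$ lies in $[t_k/16,t_k/8]$, and that

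$$a_{i+1}\le(1-\nu_i^\theta)^2a_i\qquad(1\le i<N), \tag{4.3}$$

also across the ends of blocks. Finally, put $m_0=m(t_{K-1})$ and $\widetilde m(t)=\max\{m(t),m_0\}$.

**Lemma 4.1.** *Let $t>0$, $d_i\ge0$ and $\sum_id_i^q\le t^q$. Then*

$$\Big(\sum_{i=1}^N(1-\nu_i)^q\min\{d_i,4a_i\}^q\Big)^{1/q}\le\big(1-4\widetilde m(2t)\big)t.$$

*Proof.* If $2t>R$, the left side is at most $\sum_{k\ge1}t_k/2=R/6<t/3$, and we are done.

Otherwise, let $k\le K$ be the largest index with $2t\le t_{k-1}$. Then $\mu_k\ge8\widetilde m(2t)$. Let $\tau$ be the $\ell_q$-norm of $(\min\{d_i,4a_i\})$ on the blocks after block $k$. If $k=K$, then $\tau=0$. If $k<K$, then $\tau\le t_k/6<t/2$. Since $\nu_i\ge\mu_k$ on the first $k$ blocks, the sum is at most

$$(1-\mu_k)^q(t^q-\tau^q)+\tau^q\le\big[(1-\mu_k)^q(1-2^{-q})+2^{-q}\big]t^q\le(1-\mu_k/2)^qt^q.$$

The last inequality is an equality for $q=1$, and for $q=2$ it reduces to $\mu_k\le1$. ∎

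Let $D$ be a large integer, and let $e_1,\dots,e_D$ be the unit vectors of $\mathbb R^D$. Put $E=(\mathbb R^D)^N$, with elements $x=(x_1,\dots,x_N)$. For $\pi\in\{1,\dots,D\}^N$, the point to be hidden is

$$v^\pi=(a_1e_{\pi_1},\dots,a_Ne_{\pi_N}),\qquad|v^\pi|_q\le R/24.$$

A family of mappings $\{O_\pi\}$ with a common domain is called an *$M$-chain* if it has the following two properties.

(i) To every point $w$ of the domain there correspond sets $Z_1(w),\dots,Z_N(w)\subseteq\{1,\dots,D\}$, independent of $\pi$, each with at most $M$ elements.

(ii) For $1\le j\le N$, there is a mapping $O_\pi^j$, depending only on $\pi_1,\dots,\pi_j$, such that $O_\pi w=O_\pi^jw$ whenever $\pi_i\notin Z_i(w)$ for all $i\ge j$.

**Lemma 4.2.** *Let $\{O_\pi\}$ be an $M$-chain and $D\ge4N(nM+1)$. Suppose that a randomized procedure evaluates $O_\pi$ at most $n$ times and returns $\hat x\in E$. Then, for some $\pi$, we have $|\hat x-v^\pi|_q\ge2\varepsilon$ with probability at least $3/4$.*

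*Proof.* By averaging, it suffices to fix the seed and to take $\pi$ uniformly distributed. Simulate the procedure, answering its $j$th query $w_j$ by $O_\pi^jw_j$ for $j\le n$. If the simulation asks a further query or gives no output, set $\hat x=0$.

The query $w_j$ depends only on $\pi_1,\dots,\pi_{j-1}$. Hence the probability that $\pi_i\in Z_i(w_j)$ for some $j\le n$ and some $i\ge j$ is at most $nNM/D$. Outside this event, the simulated and the true runs coincide.

The simulated output depends only on $\pi_1,\dots,\pi_n$. For each $i$, at most one $l$ satisfies $|\hat x_i-a_ie_l|_q<a_i/2$. Thus, outside another event of probability at most $N/D$, we have $|\hat x_i-v_i^\pi|_q\ge a_i/2$ for all $i>n$. These indices form block $K$, and so $|\hat x-v^\pi|_q\ge t_K/32\ge2\varepsilon$. ∎

In each application, $M$ will not depend on $D$, and we take $D\ge4N(nM+1)$.

For $\theta=1$, define $T_\pi:E\to E$ by

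$$(T_\pi x)_1=a_1e_{\pi_1},\qquad(T_\pi x)_{i+1}=\big(a_{i+1}-(1-\nu_i)|x_i-a_ie_{\pi_i}|_q\big)_+\,e_{\pi_{i+1}}. \tag{4.4}$$

**Proposition 4.1.** *The family $\{T_\pi\}$ is a $(1/\mu_K)$-chain, and $T_\pi v^\pi=v^\pi$. Moreover,*

$$|(T_\pi x-T_\pi y)_{i+1}|_q\le(1-\nu_i)\min\{|x_i-y_i|_q,a_i\}, \tag{4.5}$$

*and, for $t>0$,*

$$|T_\pi x-T_\pi y|_q\le\big(1-4\widetilde m(2t)\big)t\qquad\text{whenever }|x-y|_q\le t. \tag{4.6}$$

*Proof.* The identity $T_\pi v^\pi=v^\pi$ is clear. Inequality (4.5) follows from (4.3) and (4.4), and Lemma 4.1 then gives (4.6).

Put $Z_i(x)=\{l:|x_i-a_ie_l|_2\le(1-\nu_i)a_i\}$. The mean squared Euclidean distance from any point to $h$ distinct vectors $a_ie_l$ is at least $a_i^2(1-1/h)$. Hence $Z_i(x)$ has at most $1/\nu_i\le1/\mu_K$ elements. If $i<N$ and $\pi_i\notin Z_i(x)$, then $(T_\pi x)_{i+1}=0$, by (4.3) and $|\cdot|_q\ge|\cdot|_2$. So (ii) holds for the mapping $T_\pi^j$ that keeps the first $j$ components of $T_\pi$ and replaces the others by zero. ∎

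### 4.2. Forward steps

**Theorem 4.1.** *Assume (4.1), and let $X$ be an infinite-dimensional Banach space. Then there is a finite-dimensional subspace $C$ of $X$ such that*

$$N_f(C,\varepsilon)\ge\frac1{100}I_1(2^{12}\varepsilon).$$

*If $X$ is a Hilbert space, the bound also holds for $C=X$. In both cases it already holds for the subclass in which $A=0$ and $S=I-B$ satisfies (1.3).*

*Proof.* Take $\theta=1$ and $q=2$. By Lemma 2.2 with $\delta=m_0$, identify $E$ with a subspace $C$ of $X$. Let $A=0$ on $C$ and $B=I-T_\pi$. For $x\ne y$, put $t=|x-y|_2\ge\|x-y\|$. By (4.6),

$$\|T_\pi x-T_\pi y\|\le\big(1-4\widetilde m(2t)\big)(1+m_0)\|x-y\|\le\big(1-\widetilde m(\|x-y\|)\big)\|x-y\|. \tag{4.7}$$

By Lemma 2.3, $(A,B)$ is admissible, with solution $v^\pi$.

Backward steps give no information about $\pi$, and a forward step is one evaluation of $T_\pi$. By Lemma 4.2, a method with at most $n$ forward steps has, for some $\pi$, an error of at least $2\varepsilon/(1+m_0)>\varepsilon$ with probability at least $3/4$. The bound now follows from (4.2).

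If $X$ is a Hilbert space, embed $E$ isometrically, precompose $T_\pi$ with the orthogonal projection onto $E$, and project the output onto $E$. ∎

### 4.3. Backward steps

In the next two theorems, $B$ does not depend on $\pi$. The bounds therefore hold even for methods that know $B$ completely.

**Theorem 4.2.** *Assume (4.1), and let $X$ be an infinite-dimensional Banach space. Then there is a finite-dimensional subspace $C$ of $X$ such that*

$$N_b(C,\varepsilon)\ge\frac1{100}I_{1/2}(2^{12}\varepsilon).$$

*If $X$ is a Hilbert space, the bound also holds for $C=X$.*

*Proof.* Take $\theta=1/2$ and $q=2$, and put $\sigma_i=\sqrt{\nu_i}$. We first work in the Euclidean space $Y=E\times E$, with elements $x=(y,z)$.

**Step 1.** *The forward operator.*

Let $Q_i$ be the metric projection of $\mathbb R^D$ onto the ball with center $0$ and radius $a_i$. Put $B=I-G$, where

$$G(y,z)=(g,g),\qquad g_i=(1-\nu_i)Q_i\Big(\frac{y_i+z_i}2\Big).$$

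If $(y_i,z_i)$ changes by a vector of norm $d_i$, then $(g_i,g_i)$ changes by at most $(1-\nu_i)\min\{d_i,2\sqrt2a_i\}$. By Lemma 4.1, $G$ satisfies the estimate (4.6).

Define $x^\pi=(y^\pi,v^\pi)$ by $y_i^\pi=\frac{1-\sigma_i}{1+\sigma_i}v_i^\pi$. At this point $g_i=(1-\sigma_i)v_i^\pi$, so that

$$Bx^\pi=\big((-\sigma_iy_i^\pi)_i,\ (\sigma_iv_i^\pi)_i\big).$$

**Step 2.** *A hidden convex set.*

For $0\le i\le N$, define

$$f_i(y,z)=\sigma_{i+1}\langle v_{i+1}^\pi,z_{i+1}\rangle-\sigma_i\langle y_i^\pi,y_i\rangle,$$

where the terms with index $0$ or $N+1$ are omitted. Let $P_\pi$ be the metric projection onto

$$W_\pi=\{x\in Y:\ |x|_2\le R,\ \ f_i(x)\ge f_i(x^\pi)\text{ for }0\le i\le N\}.$$

We have $x^\pi\in W_\pi$ and $\sum_if_i=\langle Bx^\pi,\cdot\rangle$. Hence $\langle Bx^\pi,x-x^\pi\rangle\ge0$ on $W_\pi$, that is,

$$P_\pi Gx^\pi=x^\pi. \tag{4.8}$$

**Step 3.** *$\{P_\pi\}$ is an $M$-chain with $M$ independent of $D$.*

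We have $\sigma_{i+1}\le\sigma_i$ and $(1-\sigma_i)^2<(1-\sigma_i)/(1+\sigma_i)$. Thus (4.3) gives

$$f_i(x^\pi)=\sigma_{i+1}a_{i+1}^2-\sigma_i\Big(\frac{1-\sigma_i}{1+\sigma_i}\Big)^2a_i^2<0\qquad(1\le i\le N).$$

Hence there is $\eta>0$, independent of $D$ and $\pi$, such that the $i$th constraint, $i\ge1$, holds whenever the coordinates $y_i(\pi_i)$ and $z_{i+1}(\pi_{i+1})$ occurring in it have modulus at most $\eta$. For $w=(y,z)$, put

$$Z_i(w)=\{l:\ R|y_i(l)|>\eta|y_i|_2\ \text{ or }\ R|z_i(l)|>\eta|z_i|_2\}.$$

This set has at most $M=2R^2/\eta^2$ elements.

Let $P_\pi^j$ be the projection onto the set defined by $|x|_2\le R$ and the constraints with $i<j$. It depends only on $\pi_1,\dots,\pi_j$. The components $y_i$ $(i\ge j)$ and $z_i$ $(i>j)$ enter the definition of this set only through the bound on the norm. Therefore the corresponding components of $P_\pi^jw$ are nonnegative multiples of those of $w$, and have norm at most $R$. If $\pi_i\notin Z_i(w)$ for all $i\ge j$, then $P_\pi^jw$ satisfies the remaining constraints, and so $P_\pi^jw=P_\pi w$.

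**Step 4.** *The backward operator.*

The normal cone of $W_\pi$ need not be accretive for a perturbed norm, so we approximate it. For $0<\delta\le m_0$, put

$$A=\Lambda\big(I-(1-\delta)P_\pi\big),\qquad\Lambda=\delta^{-1/2}.$$

For every $c>0$,

$$J_c^Aw=\frac{w+c\Lambda(1-\delta)p}{1+c\Lambda},\qquad\text{where }p=P_\pi\Big(\frac{w}{1+c\Lambda\delta}\Big). \tag{4.9}$$

Indeed, if $x$ denotes the first fraction, then $x-p$ is a positive multiple of $w/(1+c\Lambda\delta)-p$. Thus $P_\pi x=p$, and $x+cAx=w$.

By (4.8) and (4.9), $J_1^AGx^\pi\to x^\pi$ as $\delta\to0$. Since $A$ is monotone, $J_1^AG$ is a Euclidean contraction with constant $1-4m_0$. We can therefore fix $\delta$ such that, for each of the finitely many $\pi$, its fixed point $x^*$ satisfies $|x^*-x^\pi|_2\le\varepsilon/2$. In particular, $|x^*|_2\le R$.

**Step 5.** *Conclusion.*

By Lemma 2.2 with this $\delta$, identify $Y$ with a subspace $C$ of $X$. In the norm of $X$, the mapping $(1-\delta)P_\pi$ is nonexpansive, and hence so is $J_1^A$. The mapping $G$ satisfies the estimate (4.7). By Lemma 2.3, $(A,B)$ is admissible.

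By (4.9), each backward step can be simulated by one evaluation of $P_\pi$. Apply Lemma 4.2 to the second component of the output. For some $\pi$, a method with at most $n$ backward steps has an error of at least $(2\varepsilon-\varepsilon/2)/(1+\delta)>\varepsilon$ with probability at least $3/4$. The bound follows from (4.2).

If $X$ is a Hilbert space, embed $Y$ isometrically and precompose $G$ and $P_\pi$ with the orthogonal projection onto $Y$. Then $P_\pi$ is the metric projection of $X$ onto $W_\pi$, and the same argument applies with $C=X$. ∎

Theorems 3.2 and 4.2 match in Hilbert spaces. We now show that Theorem 3.2 does not survive small changes of the norm.

Let $\mathcal H$ be the Hilbert space of square summable sequences $y=(y_i)_{i\ge1}$ with $y_i\in\ell_2$. Fix $0<\omega\le1/2$. For $x=(y,z)\in\mathcal H\times\mathcal H$, put $z_0=0$ and

$$p_0(x)=\Big(\frac{|y|_2^2}{1-\omega}+\frac{|z|_2^2}{\omega}\Big)^{1/2},\qquad p_1(x)=|y+z|_2,\qquad p_2(x)=\Big(\sum_{i\ge0}(|y_{i+1}|_2+|z_i|_2)^2\Big)^{1/2}.$$

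Let $X_\omega$ be $\mathcal H\times\mathcal H$ with the norm

$$\|x\|=\max\Big\{p_0(x),\frac{p_1(x)}{\sqrt{1-\omega}},\frac{p_2(x)}{\sqrt{1-\omega}}\Big\}.$$

The triangle and Cauchy-Schwarz inequalities give

$$\max\{p_1(x),p_2(x)\}\le|y|_2+|z|_2\le p_0(x). \tag{4.10}$$

Thus $p_0\le\|\cdot\|\le(1-\omega)^{-1/2}p_0$, and $p_0$ is a Hilbert norm.

**Theorem 4.3.** *Let $0<\omega\le1/2$. Suppose that $\phi(t)\le\omega t/128$ for all $t$, and that $0<\varepsilon\le2^{-12}R$. Then*

$$N_b(X_\omega,\varepsilon)\ge\frac\omega{100}I_1(2^{12}\varepsilon).$$

*Proof.* Apply Section 4.1 to $\phi/\omega$, with $\theta=1$ and $q=2$. The symbols $n$, $m_0$ and $\widetilde m$ now refer to $\phi/\omega$, so that

$$n\ge\frac\omega{100}I_1(2^{12}\varepsilon),\qquad m\le\omega\widetilde m,\qquad\widetilde m\le\frac1{128}.$$

Regard $E$ as a coordinate subspace of $\mathcal H$, and precompose $T_\pi$ with the projection onto $E$. Inequalities (4.5) and (4.6) remain valid.

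**Step 1.** *Two nonexpansive mappings.*

Put $h(z)=\frac\omega2T_\pi(2z/\omega)$ and

$$V(y,z)=(y+h(z),0),\qquad G_0(y,z)=\big((1-\omega)(y+z),\ \omega(y+z)\big).$$

By (4.5), $Vx-Vx'=(w,0)$ with $|w|_2\le p_2(x-x')$. Since $\|(w,0)\|=|w|_2/\sqrt{1-\omega}$, the mapping $V$ is nonexpansive. Also $p_0(G_0x)=p_1(x)$, so the linear mapping $G_0$ is nonexpansive by (4.10).

Let $A=I-V$ and $B=I-\beta G_0$, where $0<\beta\le1$. Since $A(y,z)=(-h(z),z)$,

$$J_c^A(y,z)=\Big(y+c\,h\Big(\frac z{1+c}\Big),\ \frac z{1+c}\Big). \tag{4.11}$$

Consequently,

$$S(y,z)=\Big((1-\omega)s+\frac\omega2T_\pi s,\ \frac\omega2s\Big),\qquad s=\beta(y+z).$$

**Step 2.** *If $t=\|x-x'\|>0$, then $\|Sx-Sx'\|\le(1-2\omega\widetilde m(t))t$.*

Put $\tau=t\sqrt{1-\omega}$. Then $|s-s'|_2\le\tau$ and $2\tau\ge t$. By (4.6), we have $|T_\pi s-T_\pi s'|_2\le(1-4\widetilde m(t))\tau$. Hence (4.10) gives, for $j=1,2$,

$$p_j(Sx-Sx')\le(1-\omega)\tau+\frac\omega2\big(1-4\widetilde m(t)\big)\tau+\frac\omega2\tau=\big(1-2\omega\widetilde m(t)\big)\tau.$$

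Moreover,

$$p_0(Sx-Sx')^2\le\Big(\frac{(1-\omega/2)^2}{1-\omega}+\frac\omega4\Big)\tau^2=\Big(1-\frac{3\omega}4\Big)t^2\le\big(1-2\omega\widetilde m(t)\big)^2t^2.$$

**Step 3.** *Conclusion.*

By Step 2, $S$ satisfies (2.1) and is a contraction, uniformly in $\beta$. For $\beta=1$, its fixed point is

$$x^\pi=\big((1-\omega/2)v^\pi,\ (\omega/2)v^\pi\big),$$

and $\|x^\pi\|\le\sqrt2\,|v^\pi|_2\le R/12$. Fix $\beta<1$ such that the fixed point $x^*$ of $S$ satisfies $\|x^*-x^\pi\|\le\varepsilon/2$ for every $\pi$. By Lemma 2.3, $(A,B)$ is admissible on $X_\omega$.

By (4.11), each backward step can be simulated by one evaluation of $T_\pi$. An output $(\hat y,\hat z)$ is at distance at least $|\hat y+\hat z-v^\pi|_2-\varepsilon/2$ from $x^*$. By Lemma 4.2, no method with at most $n$ backward steps is $\varepsilon$-accurate. ∎

**Remark 4.1.** The conclusion of Theorem 4.3 also holds for $C=X=\ell_1$. Take $q=1$ and the norm $|y|_1+|z|_1$ on $\ell_1\times\ell_1$. Then $V$ and $G_0$ are nonexpansive, and the first estimate of Step 2, with $\tau=t$, bounds $\|Sx-Sx'\|$.

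**Remark 4.2.** The hard problems above depend on $\varepsilon$. For $X=L_p$ with $1<p<\infty$ and $p\ne2$, Theorems 3.1 and 4.1 determine the number of forward steps. We do not know where between $I_{1/2}$ and $I_1$ the number of backward steps lies in these spaces.

## 5. APPLICATIONS

### 5.1. Application to power moduli

Let $R=1$ and $\phi(t)=\mu\min\{t,t^s\}$, where $s\ge1$ and $0<\mu\le1/128$. Then $m(t)=\mu t^{s-1}$ for $t\le1$, and Sections 3 and 4 give the following result.

**Corollary 5.1.** *Let $s>1$. As $\varepsilon\to0$, the following estimates hold with constants independent of $\varepsilon$.*

(a) *In every infinite-dimensional Banach space, $\sup_CN_f(C,\varepsilon)\asymp\varepsilon^{-(s-1)}$.*

(b) *$N_b(\ell_2,\varepsilon)\asymp\varepsilon^{-(s-1)/2}$.*

(c) *If $0<\omega\le1/2$ and $\mu\le\omega/128$, then $N_b(X_\omega,\varepsilon)\asymp\varepsilon^{-(s-1)}$.*

*For $s=1$ and under the same conditions, the three orders are $\mu^{-1}\ln(1/\varepsilon)$, $\mu^{-1/2}\ln(1/\varepsilon)$ and $\mu^{-1}\ln(1/\varepsilon)$, with constants independent of $\mu$ as well.*

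Thus the optimal error after $n$ forward steps is of order $n^{-1/(s-1)}$ for $s>1$, and decays geometrically for $s=1$. The method (1.2) with a fixed anchor does not attain these rates for any parameters allowed in [18].

**Example 5.1.** Let $X=\mathbb R$, $C=[0,1]$, $A=0$ and $Bx=\mu x^s$, where in addition $\mu\le1/(2s)$. Then $B$ has the property $(\mathscr N)$ on $(0,2)$, and $I-S=B$ is $\phi$-expansive. If $u=1$ and $\sum\alpha_n=\infty$, then the sequence (1.2) satisfies $\sum x_n^s=\infty$. In particular, its error is not $O(n^{-a})$ for any $a>1/s$.

*Proof.* Put $w_n=x_n+\alpha_n(1-x_n)$, so that $x_{n+1}=w_n-\mu w_n^s\ge w_n/2$. If $\sum x_n^s<\infty$, then $x_n\to0$ and

$$\sum_n\alpha_n(1-x_n)=-x_1+\mu\sum_nw_n^s<\infty.$$

This contradicts $\sum\alpha_n=\infty$. ∎

### 5.2. Application to weakly contractive mappings

Suppose that $\phi(t)/t$ is nondecreasing and at most $1/128$. Then $I_1(\varepsilon)=\int_\varepsilon^Rdt/\phi(t)$. Under (1.3), the errors $d_n$ of the Picard iteration satisfy $\int_{d_{n+1}}^{d_n}dt/\phi(t)\ge1$ as long as $d_n>0$. So $\lceil I_1(\varepsilon)\rceil$ steps suffice, as in [1]. Theorem 4.1 gives the converse.

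**Corollary 5.2.** *Assume (4.1), and let $\phi(t)/t$ be nondecreasing. Every infinite-dimensional Banach space has a subspace $C$ with the following property. Consider the mappings $S:C\to C$ that satisfy (1.3) and have a fixed point of norm at most $R$. Any randomized method that locates the fixed point of each such $S$ within $\varepsilon$, with probability at least $1/2$, needs in the worst case at least*

$$\frac1{100}\int_{2^{12}\varepsilon}^R\frac{dt}{\phi(t)}$$

*evaluations of $S$.*

### 5.3. Application to convex minimization

Let $X$ be an infinite-dimensional Hilbert space. Consider the minimization of $\psi_1+\psi_2$, where $\psi_1$ is proper, lower semicontinuous and convex, and $\psi_2$ is convex with a $1$-Lipschitzian gradient. Backward steps are now evaluations of $\operatorname{prox}_{c\psi_1}$.

**Corollary 5.3.** *Assume (4.1). For the problems in which $(\partial\psi_1,\nabla\psi_2)$ is admissible on $X$, the optimal number of proximal steps, gradient evaluations being free, lies between $I_{1/2}(2^{12}\varepsilon)/100$ and $600\,I_{1/2}(\varepsilon/16)$.*

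*Proof.* The upper bound is Theorem 3.2. In the proof of Theorem 4.2, $A$ is the gradient of the convex function

$$\frac\Lambda2\big((1-\delta)\operatorname{dist}(x,W_\pi)^2+\delta\|x\|^2\big).$$

Each $Q_i$ is the gradient of a convex function, and hence so is $G$. Since $G$ is nonexpansive, $B=I-G$ is the $1$-Lipschitzian gradient of a convex function. Thus the hard problems of Theorem 4.2 belong to the present class. ∎
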